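# A Sharp Square-Root Law for Regularly Decaying Thresholds in the Distributed Event-Triggered Subgradient Method With Nonidentical Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper determines how slowly the threshold $E(l)$ of the distributed event-triggered subgradient projection method may decay relative to the step-size $\alpha(l)$. The objectives are convex, the local constraint sets are compact convex subsets of $\mathbb R^n$, and the digraphs are balanced and uniformly jointly strongly connected. The step-size is vanishing and nonsummable, and the common threshold decreases to zero. Firstly, the states are shown to approach the optimal set whenever $E(l)=O(\sqrt{\alpha(l)})$. No relation between the two sequences is needed if $n\le2$ or if a constraint qualification holds, as it does for identical sets. Secondly, for regularly decaying sequences, the square-root condition is shown to be necessary for solving all problems in any dimension $n\ge3$. Finally, let $\alpha(l)=(l+1)^{-1/2}$ and let $E(l)$ be proportional to $(l+1)^{-\theta}$. The ergodic objective bound $O(\ln L/\sqrt L)$ then holds for all problems exactly when $\theta\ge1/2$. For $\theta<1/4$, an explicit two-agent system converges to the worst feasible point.

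**INDEX TERMS** Distributed optimization, event-triggered communication, general step-size, nonidentical constraints, lower bound.

## I. INTRODUCTION

In an event-triggered network, an agent transmits its state only after the state has moved a prescribed distance from the last transmitted value. This distance is the threshold. A designer needs to know how large it can be before the network stops solving its optimization problem. We answer this question for the algorithm of Li and Mu [1].

### A. GENERAL STEP-SIZE

The distributed projected subgradient method was analyzed with square summable step-sizes in [2]. Square summability was removed in [3]. The ergodic rate $O(\ln L/\sqrt L)$ on digraphs was obtained in [4], [5]. Li and Mu [1] carried this rate over to event-triggered communication, with $\alpha(l)=1/\sqrt{l+1}$ and a threshold proportional to $1/(l+1)$. Their standing assumption is that the threshold is square summable.

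### B. NONIDENTICAL CONSTRAINTS

With communication at every step, different local constraint sets are treated in [2], [3], [6]. The formulation in [1] also allows different sets. However, its estimate of the projection term [1, Lemma 3] uses that all states belong to the common feasible set, which is automatic only for identical sets. We show that the two cases have different admissible thresholds.

### C. EVENT-TRIGGER MECHANISM

The algorithm of [1] builds on [7], [8]. The event-triggered gradient-push method [9] assumes summable thresholds. The online methods [10], [11] project onto a common set and accommodate slowly decaying thresholds by adjusting the step-size. With independent power laws, [11, Theorem 2] requires the threshold to decay faster than the step-size.

For smooth unconstrained problems, the ratio $E^2/\alpha$ has appeared in sufficient conditions [12] and in upper bounds [13]. To our knowledge, neither convergence at the boundary $E^2\asymp\alpha$ for the projected method nor a matching counterexample has been established.

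The contribution of this paper has three parts. All are under Assumptions 1–3 below.

1) The states approach the optimal set if $E^2(l)=O(\alpha(l))$, with an arbitrary constant. Every threshold decreasing to zero is admissible if $n\le2$, if the sets are polytopes, or if their relative interiors intersect (Theorem 2).

2) Suppose that $\alpha$ and $E$ are regular in the sense of Definition 1 and that $E^2/\alpha$ is unbounded. Then the algorithm fails on a problem with two agents, a fixed undirected edge and a linear objective in $\mathbb R^3$ (Theorem 4). The errors in this example are generated by the triggering rule itself.

3) For the step-size of [1] and power-law thresholds, the exponent $1$ of [1] can be lowered to $1/2$ without losing the objective bound, and to $1/4$ without losing convergence. Both values are optimal. The worst-case rate exponent between them is also determined (Theorems 2, 3 and 5).

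The failure has a geometric cause. Stale states sustain an oscillation of amplitude about $E$, which presses each agent against the boundary of its own set. The large components of the two projection corrections cancel. A component of size almost $E^2$ remains, and it can point uphill.

Section II formulates the problem. Section III proves sufficiency and necessity. Section IV gives an explicit example for power laws, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $P_{\mathcal C}$ is the projection onto $\mathcal C$, and $a_+=\max\{a,0\}$. Boldface denotes stacked vectors, so $\mathbf x=(x_1,\dots,x_N)$ and $\mathbf p=(p,\dots,p)$. An $N\times N$ matrix acts on them blockwise. The letter $C$ denotes a constant that may change from line to line. It may depend on the problem, the network and the sequences $\alpha,E$, but not on time indices or on the comparison point $p$.

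## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. ALGEBRAIC GRAPH THEORY

At time $l$, agents $1,\dots,N$ communicate over a digraph with weights $a_{ij}(l)\ge0$ and $a_{ii}(l)=0$. For a gain $h>0$, put $W_{ij}(l)=ha_{ij}(l)$ for $i\ne j$ and $W_{ii}(l)=1-h\sum_ja_{ij}(l)$.

*Assumption 1:* The digraphs are balanced. The diagonal entries and the nonzero off-diagonal entries of $W(l)$ are at least $\mu>0$. The union of any $B$ consecutive digraphs is strongly connected.

In particular, $W(l)$ is doubly stochastic.

### B. CONVEX OPTIMIZATION

If $\mathcal C$ is closed and convex and $x=P_{\mathcal C}[\zeta]$, then $\langle\zeta-x,x-p\rangle\ge0$ for all $p\in\mathcal C$. We also use Hoffman's bound [14]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

### C. PROBLEM FORMULATION

Consider
$$\text{minimize } f(x)=\sum_{i=1}^Nf_i(x)\quad\text{subject to } x\in\mathcal X=\bigcap_{i=1}^N\mathcal X_i, \tag{1}$$
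with optimal value $f^*$ and optimal set $\mathcal X^*$.

*Assumption 2:* Each $f_i:\mathbb R^n\to\mathbb R$ is convex, each $\mathcal X_i$ is compact and convex, and $\mathcal X\neq\emptyset$.

*Assumption 3:* The sequences $\alpha(l)$ and $E(l)$ are positive and tend to zero, $\sum_l\alpha(l)=\infty$, and $E(l)$ is nonincreasing.

The following two conditions are imposed only where stated.

**(S)** There is $C_0$ such that $\sum_{l=a}^bE^2(l)\le C_0\big(1+\sum_{l=a}^b\alpha(l)\big)$ for all $a\le b$.

**(P)** There is a closed cube $U$ with nonempty interior, centered at a point of $\mathcal X$, such that every $\mathcal X_i\cap U$ is a polytope.

*Remark 1:* Condition (S) holds if $E^2=O(\alpha)$ or if $\sum_lE^2(l)<\infty$. Condition (P) holds for polytopes. It also holds if the relative interiors of the sets intersect, since a convex set coincides with its affine hull near a relative interior point. This includes identical sets.

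*Definition 1:* A positive sequence $\gamma(l)$ is *regular* if it is nonincreasing, tends to zero, and $(l+1)\gamma(l)$ is nondecreasing.

Every positive multiple of $(l+1)^{-\theta}$ with $0<\theta\le1$ is regular. A regular sequence satisfies
$$\gamma(l)\le\gamma(j)\le\frac{l+1}{j+1}\gamma(l),\qquad j\le l. \tag{2}$$

### D. EVENT-TRIGGERED SUBGRADIENT PROJECTION ALGORITHM

We study Algorithm 1 of [1]. Starting from $\tilde x_i(0)=x_i(0)\in\mathcal X_i$, it computes
$$\begin{aligned}\zeta_i(l)&=x_i(l)+h\sum_ja_{ij}(l)\big(\tilde x_j(l)-\tilde x_i(l)\big)-\alpha(l)g_i(l),\\ x_i(l+1)&=P_{\mathcal X_i}[\zeta_i(l)],\end{aligned} \tag{3}$$
where $g_i(l)\in\partial f_i(x_i(l))$ and
$$\tilde x_i(l)=\begin{cases}x_i(l),&\|x_i(l)-\tilde x_i(l-1)\|\ge E(l),\\ \tilde x_i(l-1),&\text{otherwise.}\end{cases} \tag{4}$$
The ergodic average is $\hat x_i(L)=\sum_{l=0}^L\alpha(l)x_i(l)\big/\sum_{l=0}^L\alpha(l)$.

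Let $\nu_i(l)=\zeta_i(l)-x_i(l+1)$ be the projection term, and put $\mathbf e=(W-I)(\tilde{\mathbf x}-\mathbf x)$. We often omit $l$ and mark time $l+1$ by a superscript $+$. Then
$$\mathbf x^+=W\mathbf x+\mathbf e-\alpha\mathbf g-\boldsymbol\nu,\qquad\sum_ie_i=0,\qquad\|\mathbf e\|\le CE. \tag{5}$$
The state average $y=\frac1N\sum_ix_i$ therefore satisfies
$$N(y^+-y)=-\sum_i(\alpha g_i+\nu_i). \tag{6}$$
By Assumption 2, the states and subgradients are bounded, and each $f_i$ is Lipschitz on bounded sets.

## III. MAIN RESULTS

Assumptions 1–3 hold throughout Sections III-A and III-B. In these sections we translate the coordinates so that $0\in\mathcal X$. Under (P), we take $0$ to be the center of $U$.

### A. THE PROPERTIES OF THE PROJECTION TERM

Let $\sigma_i(\nu)=\max_{x\in\mathcal X_i}\langle\nu,x\rangle\ge0$, and define
$$\mathcal N_i=\{\nu:\sigma_i(\nu)=0\},\quad\mathcal N=\sum_i\mathcal N_i,\quad V=\mathcal N\cap(-\mathcal N),\quad\mathcal K_i=\mathcal N_i\cap V.$$
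Thus $\mathcal K_i$ consists of the normals to $\mathcal X_i$ at $0$ that other normals can cancel. Isolating the subspace $V$ is an idea from facial reduction [15].

*Lemma 1:*

(a) $\|P_Vy\|\le C\max_i\operatorname{dist}(y,\mathcal X_i)$ for all $y$. In particular, $\mathcal X\subset V^\perp$.

(b) For every $\eta>0$ there are $v\in\mathbb R^n$ and $M\ge0$ such that
$$\operatorname{dist}(\nu,\mathcal K_i)\le\eta\|\nu\|+\langle v,\nu\rangle+M\sigma_i(\nu)\qquad\text{for all } i,\nu. \tag{7}$$

(c) Under (P), statement (b) also holds for $\eta=0$.

*Proof:* **Step 1:** Prove (a). Write a vector of $V$ as $\sum_i\nu_i$ with $\nu_i\in\mathcal N_i$. Its inner product with $y$ is at most
$$\sum_i\langle\nu_i,y-P_{\mathcal X_i}[y]\rangle\le\sum_i\|\nu_i\|\operatorname{dist}(y,\mathcal X_i).$$
Apply this to the vectors of an orthonormal basis of $V$ and to their negatives.

**Step 2:** Prove (b). Consider
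$$\mathcal S=\{(\nu,\sigma_i(\nu),\operatorname{dist}(\nu,\mathcal K_i)):\|\nu\|=1,\ 1\le i\le N\},\qquad\mathcal T=\{0\}\times(-\infty,0]\times[\eta,\infty).$$
Suppose that a convex combination of points of $\mathcal S$, with positive coefficients, has first component zero and second component nonpositive. Each vector $\nu$ in it then lies in its cone $\mathcal N_i$. Also, $-\nu$ is a positive combination of the other vectors, so $-\nu\in\mathcal N$. Hence $\nu\in\mathcal K_i$, and the third component of the combination is zero.

The compact set $\operatorname{conv}\mathcal S$ is therefore disjoint from the closed convex set $\mathcal T$. Strict separation gives a linear form $\ell(\nu,a,b)=M'b-Ma-\langle v,\nu\rangle$ with $\max_{\mathcal S}\ell<\inf_{\mathcal T}\ell$. Necessarily $M,M'\ge0$, and the infimum is $M'\eta$. The strict inequality survives a small increase of $M'$, so we may assume $M'>0$. Division by $M'$ and homogeneity give (7).

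**Step 3:** Prove (c). The cone $\mathcal N_i$ is also the normal cone of the polytope $\mathcal X_i\cap U$ at $0$. It is defined by the inequalities $\langle\nu,x\rangle\le0$ over the vertices $x$ of that polytope. Hoffman's bound gives $\operatorname{dist}(\nu,\mathcal N_i)\le C\sigma_i(\nu)$.

The cone $\mathcal N$ is polyhedral with lineality space $V$, so some $v\in V^\perp$ is strictly positive on $\mathcal N\setminus V$. Scale $v$ so that $\operatorname{dist}(\nu,\mathcal K_i)\le\langle v,\nu\rangle$ on a finite generating set of each $\mathcal N_i$. By sublinearity, this holds on all of $\mathcal N_i$. Projecting an arbitrary $\nu$ onto $\mathcal N_i$ now gives
$$\operatorname{dist}(\nu,\mathcal K_i)\le\langle v,\nu\rangle+(1+\|v\|)\operatorname{dist}(\nu,\mathcal N_i),$$
which proves (c). ■

Put $q=P_{V^\perp}y$ and $D=\sum_i\|x_i-q\|^2$. Since $x_i\in\mathcal X_i$, Lemma 1(a) gives, for $p\in\mathcal X$,
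$$\|\mathbf x-\mathbf y\|^2\le D\le C\|\mathbf x-\mathbf y\|^2,\qquad\|\mathbf x-\mathbf p\|^2=D+N\|q-p\|^2. \tag{8}$$
Both $\|\nu_i\|$ and $\|x_i^+-x_i\|$ are at most $\|\zeta_i-x_i\|$. Hence
$$\|\boldsymbol\nu\|+\|\mathbf x^+-\mathbf x\|\le C(\sqrt D+E+\alpha). \tag{9}$$

Divide time into blocks $I_k=\{kB,\dots,(k+1)B-1\}$. Write $E_k,y_k,q_k,D_k$ for the values at time $kB$. With $\bar f(l)=\max_jf(x_j(l))$, define
$$\alpha_k=\sum_{l\in I_k}\alpha(l),\qquad\bar D_k=\max_{kB\le l\le(k+1)B}D(l),$$
$$d_k=\sum_{l\in I_k}\sum_i\operatorname{dist}(\nu_i(l),\mathcal K_i),\qquad S_k=\sum_{l\in I_k}\sum_i\sigma_i(\nu_i(l)),$$
$$\Gamma_k(p)=2\sum_{l\in I_k}\Big[\alpha(l)\big(\bar f(l)-f(p)\big)+\langle\boldsymbol\nu(l),\mathbf x(l+1)-\mathbf p\rangle\Big],$$
$$\Delta_k(p)=N\|q_{k+1}-p\|^2-N\|q_k-p\|^2+\Gamma_k(p).$$
The projection inequality gives $\langle\nu_i,x_i^+\rangle=\sigma_i(\nu_i)$. Thus, for $p\in\mathcal X$,
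$$\Gamma_k(p)\ge2\sum_{l\in I_k}\alpha(l)\big(\bar f(l)-f(p)\big)\ge-C\alpha_k,\qquad\Gamma_k(0)\ge2S_k-C\alpha_k. \tag{10}$$

*Lemma 2:* There are $\kappa,C_1>0$ such that, for all $k$ and $p\in\mathcal X$,
$$\Delta_k(p)+D_{k+1}-D_k\le-\kappa\bar D_k+C_1E_k^2+C\alpha_k^2, \tag{11}$$
$$\Delta_k(p)\le C\sqrt{\bar D_k}\,(d_k+\alpha_k)+C\alpha_k^2. \tag{12}$$

*Proof:* **Step 1:** Estimate one iteration. Let $Q=\sum_{i,j:\,W_{ij}>0}\|x_i-x_j\|^2$. The standard variance identity for averaging (see, e.g., [16]) gives
$$\|W\mathbf x-\mathbf p\|^2=\|\mathbf x-\mathbf p\|^2-\frac12\sum_{i,j,j'}W_{ij}W_{ij'}\|x_j-x_{j'}\|^2\le\|\mathbf x-\mathbf p\|^2-\mu^2Q.$$
The errors sum to zero, so $\langle\mathbf e,W\mathbf x-\mathbf p\rangle=\langle\mathbf e,W(\mathbf x-\mathbf q)\rangle\le CE\sqrt D$. Convexity and Lipschitz continuity give
$$\langle\mathbf g,\mathbf x-\mathbf p\rangle\ge\bar f-f(p)-C\sqrt D. \tag{13}$$
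Also, $\|W\mathbf x-\mathbf x\|\le2\sqrt D$. Expanding both sides of $\|\mathbf x^++\boldsymbol\nu-\mathbf p\|^2=\|W\mathbf x+\mathbf e-\alpha\mathbf g-\mathbf p\|^2$, we obtain
$$\begin{aligned}&\|\mathbf x^+-\mathbf p\|^2-\|\mathbf x-\mathbf p\|^2+2\alpha(\bar f-f(p))+2\langle\boldsymbol\nu,\mathbf x^+-\mathbf p\rangle\\&\qquad\le-\mu^2Q-\|\boldsymbol\nu\|^2+C(E+\alpha)\sqrt D+C(E^2+\alpha^2).\end{aligned} \tag{14}$$

**Step 2:** Use connectivity. Put $\Sigma_k=E_k^2+\alpha_k^2+\sum_{l\in I_k}(\mu^2Q(l)+\|\boldsymbol\nu(l)\|^2)$. By (5) and $\|W\mathbf x-\mathbf x\|^2\le Q$, each state moves by at most $C\sqrt{\Sigma_k}$ during the block. The endpoints of an edge are within $C\sqrt{\Sigma_k}$ of each other when that edge is present, and hence at all times $kB\le l\le(k+1)B$.

Connectivity and (8) now give $\bar D_k\le C\Sigma_k$. Sum (14) over $I_k$, use (8), and absorb the mixed term by Young's inequality. This proves (11).

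**Step 3:** Estimate the average. Since $q^+-p\in V^\perp$, equation (6) gives
$$N\|q^+-p\|^2-N\|q-p\|^2=-2\sum_i\langle\alpha g_i+\nu_i,q^+-p\rangle-N\|q^+-q\|^2.$$
Every $\nu'\in\mathcal K_i$ satisfies $\langle\nu',q^+-x_i^+\rangle=-\langle\nu',x_i^+\rangle\ge0$. Therefore
$$\langle\nu_i,q^+-p\rangle\ge\langle\nu_i,x_i^+-p\rangle-\sqrt{D^+}\operatorname{dist}(\nu_i,\mathcal K_i).$$
By (13), $\sum_i\langle g_i,q^+-p\rangle\ge\bar f-f(p)-C\sqrt D-C\|q^+-q\|$. Finally, $C\alpha\|q^+-q\|-N\|q^+-q\|^2$ is at most a constant times $\alpha^2$. Summation over $I_k$ proves (12). ■

Estimate (11) alone cannot give convergence when $E^2\asymp\alpha$, because its error term is as large as the descent term. The next two lemmas remove this error term.

*Lemma 3:* Let $C_2=C_1/\kappa$ and $H_k=\max\{D_k,C_2E_k^2\}$. For all $p\in\mathcal X$,
$$\Delta_k(p)+H_{k+1}-H_k\le\Omega_k:=C(E_kd_k+E_k\alpha_k+\alpha_k^2). \tag{15}$$

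*Proof:* If $D_{k+1}>C_2E_k^2$, then $H_{k+1}-H_k\le D_{k+1}-D_k$ and $\kappa\bar D_k\ge C_1E_k^2$. So (11) gives (15).

Otherwise, $H_{k+1}\le C_2E_k^2\le H_k$. If $\kappa\bar D_k\ge(C_1+C_2)E_k^2$, combine (11) with $H_{k+1}-H_k\le C_2E_k^2+D_{k+1}-D_k$. In the remaining case $\sqrt{\bar D_k}\le CE_k$, and (12) gives (15). ■

*Lemma 4:* Suppose that (S) or (P) holds. For every $\epsilon>0$ there is $a_0$ such that
$$\sum_{k=a}^b\Omega_k\le\epsilon\Big(1+\sum_{k=a}^b\alpha_k\Big),\qquad b\ge a\ge a_0. \tag{16}$$
Under (P), we also have $\sum_{k=0}^bd_k\le C\big(1+\sum_{k=0}^b\alpha_k\big)$ for all $b$.

*Proof:* Sums over $k$ run from $a$ to $b$, and $\Theta=1+\sum_k\alpha_k$. Since $E_k$ and $\alpha_k$ tend to zero, only the term $E_kd_k$ of $\Omega_k$ needs attention.

Apply (7) to each $\nu_i(l)$. The vector $v$ is the same for all agents, so (6) and (9) give
$$d_k\le C\eta\big(\sqrt{\bar D_k}+E_k+\alpha_k\big)+N\langle v,y_k-y_{k+1}\rangle+C_\eta(\alpha_k+S_k). \tag{17}$$
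Here $C$ is independent of $\eta$.

**Step 1:** Assume (S). Summing (11) with $p=0$ and using (10) gives $\sum_k(\bar D_k+S_k+E_k^2)\le C\Theta$. Since $E_k$ is nonincreasing and $y_k$ is bounded, summation by parts gives
$$\Big|\sum_kE_k\langle v,y_k-y_{k+1}\rangle\Big|\le C_\eta E_a.$$
Multiply (17) by $E_k$, use $2E_k\sqrt{\bar D_k}\le E_k^2+\bar D_k$, and sum. This yields
$$\sum_kE_kd_k\le(C\eta+C_\eta E_a)\Theta.$$
Choose first $\eta$ small and then $a_0$ large.

**Step 2:** Assume (P). With $\eta=0$, (17) gives $\sum_kd_k\le C(\Theta+\sum_kS_k)$. Summing (15) with $p=0$ gives $\sum_kS_k\le C(\Theta+E_a\sum_kd_k)$. For large $a$, these inequalities imply $\sum_kd_k\le C\Theta$, and hence $\sum_kE_kd_k\le CE_a\Theta$. This proves (16). Adding finitely many initial blocks proves the last assertion. ■

### B. THE CONSENSUS AND OPTIMIZATION UNDER LARGE THRESHOLDS

*Theorem 1 (Consensus):* Under Assumptions 1–3, $\|x_i(l)-y(l)\|\to0$ and $\operatorname{dist}(x_i(l),\mathcal X)\to0$ for every $i$.

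*Proof:* Let $Z=N\operatorname{dist}(q,\mathcal X)^2+D$, with value $Z_k$ at time $kB$. Taking $p=P_{\mathcal X}[q_k]$ in (10) and (11) gives
$$Z_{k+1}\le Z_k-\kappa\bar D_k+o(1).$$
The functions $D$ and $Z$ are continuous on the compact set $\prod_i\mathcal X_i$, and $D=0$ implies $Z=0$. For each $\epsilon>0$, $D$ is therefore bounded away from zero on $\{Z\ge\epsilon\}$.

For large $k$, the sequence $Z_k$ drops by a fixed amount when $Z_k\ge\epsilon$, and otherwise rises by at most $o(1)$. Hence $Z_k\to0$, and the displayed inequality gives $\bar D_k\to0$. Both assertions follow from (8) and compactness. ■

*Theorem 2 (Optimization):* Let Assumptions 1–3 hold. If (S) holds, or (P) holds, or $n\le2$, then
$$\lim_{l\to\infty}\operatorname{dist}(x_i(l),\mathcal X^*)=0\qquad\text{for every } i. \tag{18}$$

*Proof:* **Step 1:** Assume (S) or (P). Let $Y_k=N\operatorname{dist}(q_k,\mathcal X^*)^2+H_k$. Theorem 1 and (9) give $H_k\to0$ and $Y_{k+1}-Y_k\to0$.

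Fix $\epsilon>0$. There is $\delta\in(0,\epsilon)$ such that, for large $k$, the inequality $Y_k\ge\epsilon$ implies $\bar f(l)\ge f^*+\delta$ throughout $I_k$. Otherwise, Theorem 1 and (9) would give a subsequence with $Y_k\ge\epsilon$ along which $q_k$ tends to an optimal point, which is impossible.

Suppose that $a$ is large and $Y_k\ge\epsilon$ for $a\le k\le b$. Apply (15) with $p=P_{\mathcal X^*}[q_k]$, then (10), and then (16) with $\delta$ in place of $\epsilon$. We obtain
$$Y_{b+1}\le Y_a+\delta-\delta\sum_{k=a}^b\alpha_k.$$
Since $\sum_k\alpha_k=\infty$, every such run of indices is finite. Each later run starts with $Y_a\le\epsilon+o(1)$. Thus $\limsup_kY_k\le2\epsilon$, which proves (18).

**Step 2:** Assume $n\le2$. If $\mathcal X$ is a point, use Theorem 1. If it has nonempty interior, (P) holds. Otherwise $\mathcal X$ is a segment in the plane.

If $\mathcal X_i$ contains a point strictly on one side of the line through this segment, it contains a triangle with base $\mathcal X$ on that side. Near the midpoint of $\mathcal X$, each $\mathcal X_i$ therefore coincides with a line, a half-plane or the plane. So (P) holds again. ■

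*Theorem 3 (Convergence Rate):* Under Assumptions 1–3,
$$f(\hat x_i(L))-f^*\le C\,\frac{1+\sum_{l=0}^L\big(\alpha^2(l)+E^2(l)\big)}{\sum_{l=0}^L\alpha(l)}. \tag{19}$$
Under (P), the bound also holds with $\alpha(l)E(l)$ in place of $E^2(l)$.

*Proof:* Sum (11) with $p\in\mathcal X^*$ over the complete blocks in $[0,L]$, and use (10) and $\alpha_k^2\le B\sum_{l\in I_k}\alpha^2(l)$. The incomplete block contributes a bounded amount. This bounds $\sum_{l\le L}\alpha(l)(\bar f(l)-f^*)$ by a constant times the numerator of (19). Convexity of $f$ gives (19).

Under (P), sum (15) instead. Summation by parts and the last assertion of Lemma 4 give $\sum_kE_kd_k\le C(1+\sum_kE_k\alpha_k)$. Moreover,
$$E_k\alpha_k\le\sum_{l\in I_k}\alpha(l)E(l)+C(E_k-E_{k+1}),$$
and the last terms telescope. ■

*Remark 2:* The bound (19) is one-sided, since $\hat x_i(L)$ lies in $\mathcal X_i$ and may become feasible only in the limit. Theorems 1–3 use the triggering rule only through (5). They therefore also cover edge-dependent thresholds $E_{ij}(l)\le E(l)$ when the weights are symmetric.

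### C. THE NECESSITY OF THE SQUARE-ROOT CONDITION

Consider two agents with constant weights $ha_{12}=ha_{21}=\beta/2$, where
$$0<\beta<2,\qquad1/\beta\text{ is not an integer}. \tag{20}$$
This network satisfies Assumption 1.

*Theorem 4 (Necessity):* Let $\alpha$ and $E$ be regular, with $\sup_lE^2(l)/\alpha(l)=\infty$, and let $\beta$ satisfy (20). There are compact convex sets $\mathcal X_1,\mathcal X_2\subset\mathbb R^3$, a linear objective $f_1=f_2$ and initial states with the following property. The function $f$ is nonconstant on $\mathcal X$, and along a subsequence both states converge to its unique maximizer on $\mathcal X$.

We first construct a family of problems and prove three lemmas about it. In these lemmas $\alpha$ and $E$ are regular. Put
$$c=\frac16\inf_{j=0,1,\dots}\frac{|1-j\beta|}{j+1},\quad\chi=|1-\beta|,\quad A=\frac8{(1-\chi)^2},\quad m=\frac{c^2}A,\quad R=2AE(0).$$
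By (20), $0<c\le1/6$ and $\chi<1$. For $k\ge1$ let $\omega_k=1/(k(k+1))$, so that $\sum_k\omega_k=1$. Given positive numbers $r_k$ with $\bar r=\sup_kr_k\le1$, define the convex function
$$\Psi(s,t)=m|s|+m\sum_{k\ge1}\omega_k(|s|-r_kt)_+.$$
For $t\ge0$ it satisfies $m|s|\le\Psi(s,t)\le2m|s|$. Let $J(s,z,t)=(-s,-z,t)$ and
$$\mathcal X_1=\{(s,z,t):1\le t\le2,\ z\ge\Psi(s,t),\ s^2+z^2\le R^2\},\qquad\mathcal X_2=J\mathcal X_1. \tag{21}$$
These sets are two wedges that meet along the edge $\mathcal X=\{(0,0)\}\times[1,2]$. Their cross-sections widen slightly as $t$ increases.

Take $f_1=f_2=F(t)$, with $F$ convex, differentiable and nondecreasing, and set
$$x_1(0)=\big(E(0),\Psi(E(0),1),1\big),\qquad x_2(0)=Jx_1(0). \tag{22}$$
By symmetry, the agents trigger simultaneously and $x_2(l)=Jx_1(l)$. Write $x_1=(u,t)$ with $u=(s,z)$. Then (3) becomes
$$(u^+,t^+)=P_{\mathcal X_1}\big[(u-\beta\tilde u,\ t-\alpha F'(t))\big].$$

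*Lemma 5:* For all $l$, $\|u(l)\|\le AE(l)$, and
$$s^+=s-\beta\tilde s-\lambda\xi,\qquad z^+=z-\beta\tilde z+\lambda,\qquad t^+=P_{[1,2]}\big[t-\alpha F'(t)+\lambda\rho\big], \tag{23}$$
where
$$0\le\lambda\le AE,\qquad|\xi|\le2m,\qquad0\le\lambda\rho\le c^2E\min\{\bar r,AE\}. \tag{24}$$
If $\lambda>0$, then $z^+=\Psi(s^+,t^+)$. If $2r_k<|s^+|$, then $\rho\ge m\omega_kr_k$.

*Proof:* **Step 1:** Bound the amplitude. Let $u'=u-\beta\tilde u$. The point $u^+$ is the projection of $u'$ onto the section of $\mathcal X_1$ at $t^+$. This section is convex and contains $0$, so
$$\max\{\|u^+\|,\|u^+-u'\|\}\le\|u'\|\le\chi\|u\|+\beta E.$$
We have $\|u(0)\|\le2E(0)$, and (2) gives $E(l-j)\le(j+1)E(l)$. Therefore
$$\|u(l)\|\le\Big(2(l+1)\chi^l+\beta\sum_{j\ge1}(j+1)\chi^{j-1}\Big)E(l)\le\frac{6E(l)}{(1-\chi)^2}.$$
It follows that $\|u'\|\le AE$ and that the constraint $\|u\|\le R$ is never active.

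**Step 2:** Write the optimality conditions. The set $\mathcal X_1$ has a strictly feasible point. The Karush–Kuhn–Tucker conditions for the projection give (23), with $(\xi,-\rho)\in\partial\Psi(s^+,t^+)$, $\lambda\ge0$ and complementary slackness. In particular, $\lambda\le\|u^+-u'\|\le AE$.

The function $\Psi$ is $2m$-Lipschitz in $s$, so $|\xi|\le2m$. Its one-sided derivatives in $t$ give
$$m\sum_{k:\,r_kt^+<|s^+|}\omega_kr_k\le\rho\le m\sum_{k:\,r_kt^+\le|s^+|}\omega_kr_k\le m\min\{\bar r,|s^+|\}.$$
The remaining assertions follow from $mA=c^2$ and $1\le t^+\le2$. ■

The next lemma shows that the oscillation never dies out, provided that
$$t(l)-t(l+1)\le cE(l)\qquad\text{for all } l. \tag{25}$$

*Lemma 6:* If (25) holds, then $|\tilde s(l)|\ge cE(l)$ and $|s(l)|\ge4c^2E(l)$ for all $l$.

*Proof:* We show by induction that every trigger time $\tau$ satisfies
$$|s(\tau)|\ge cE(\tau),\qquad0\le z(\tau)\le|s(\tau)|. \tag{26}$$
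This holds at $\tau=0$. Assume it at $\tau$, and consider the times $\tau+j$ up to and including the next trigger time, if there is one.

**Step 1:** Estimate $s$. By (24), $|\lambda\xi|\le2c^2E(\tau)\le2c|s(\tau)|$ at each step. Hence
$$|s(\tau+j)-(1-j\beta)s(\tau)|\le2cj|s(\tau)|.$$
Since $|1-j\beta|\ge6c(j+1)$, we obtain
$$4c(j+1)|s(\tau)|\le|s(\tau+j)|\le3(j+1)|s(\tau)|. \tag{27}$$

**Step 2:** Show that $z(\tau+j)\le|s(\tau+j)|$. If $\lambda$ vanishes at all $j$ steps, then $u(\tau+j)=(1-j\beta)u(\tau)$, and the claim follows from (26).

Otherwise let $l<\tau+j$ be the last step with $\lambda(l)>0$. Then $z(l+1)\le2m|s(l+1)|$. From then until time $\tau+j$, the coordinate $z$ does not increase, because $\tilde z\ge0$. By (27),
$$z(\tau+j)\le6m(j+1)|s(\tau)|\le\frac{3m}{2c}|s(\tau+j)|\le|s(\tau+j)|.$$

**Step 3:** Pass to the next trigger time $\tau'=\tau+j$. By (23)–(25), each step changes $t$ by at most $cE(\tau)\le|s(\tau)|$. The triggering rule, Step 2 and (27) give
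$$\begin{aligned}E(\tau')&\le\|u(\tau')\|+\|u(\tau)\|+|t(\tau')-t(\tau)|\\&\le2|s(\tau')|+(j+2)|s(\tau)|\le\Big(2+\frac1{2c}\Big)|s(\tau')|\le\frac{|s(\tau')|}c.\end{aligned}$$
This completes the induction. The lemma follows from (26), (27) and the monotonicity of $E$. ■

*Lemma 7:* Assume (25). Let $T\in(1,2]$, let $L$ and $k$ satisfy $r_k\le c^2E(L)$, and put $w=\frac12\beta cm^2\omega_kr_kE(L)$. If
$$2\alpha(L)F'(T)\le w\qquad\text{and}\qquad wL>2+2R, \tag{28}$$
then $t(L)\ge T-3AE(L)$.

*Proof:* Let $a=\lfloor L/2\rfloor$ and $\varrho=m\omega_kr_k\le1$. By (2), $\alpha(l)\le2\alpha(L)$ and $E(l)\le2E(L)$ on $[a,L]$. For $l<L$, Lemmas 5 and 6 give $\rho(l)\ge\varrho$ and $\tilde z(l)\ge m|\tilde s(l)|\ge mcE(L)$. The equation for $z$ in (23) therefore gives
$$\lambda(l)\rho(l)\ge\varrho\big(z(l+1)-z(l)\big)+2w. \tag{29}$$

We may assume $t(L)<T$. Let $j\ge a$ be the smallest index such that $t(l)<T$ on $[j,L]$. For $j\le l<L$ we have $t(l+1)<2$, so the projection onto $[1,2]$ in (23) does not lower its argument. Also, $\alpha(l)F'(t(l))\le w$. Summing with (29), and using $z(L)\ge0$ and $z(j)\le2AE(L)$, we get
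$$t(L)\ge t(j)+w(L-j)-2AE(L).$$
If $j=a$, then $1\ge wL/2-R$, contrary to (28). Thus $j>a$ and $t(j-1)\ge T$. By (25), $t(j)\ge T-2cE(L)$, and the assertion follows. ■

*Proof of Theorem 4:* Take $F(t)=t$. The minimizer on $\mathcal X$ is $(0,0,1)$ and the maximizer is $(0,0,2)$.

**Step 1:** Verify (25) for small $\bar r$. Since $\alpha(j)\ge\alpha(0)/(j+1)$, there are positive integers $\Lambda$ and $l_1$, independent of $(r_k)$, such that
$$\sum_{j=\lfloor l/\Lambda\rfloor}^{l-1}\alpha(j)\ge2,\qquad A\Lambda^2E(l)\le\frac c2\qquad(l\ge l_1).$$
Require $\bar r\le\min\{1,\alpha(l_1)/E(0)\}$. For $l<l_1$, (24) gives $\lambda(l)\rho(l)\le\alpha(l)$. So $t$ stays equal to $1$ up to time $l_1$, and (25) holds for $l<l_1$.

Now let $l\ge l_1$. If $\alpha(l)\le cE(l)$, then (25) at time $l$ follows from (23). Otherwise, for $\lfloor l/\Lambda\rfloor\le j<l$, (2) and (24) give
$$\lambda(j)\rho(j)\le A\Lambda^2E^2(l)\le\frac{cE(l)}2\le\frac{\alpha(j)}2.$$
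Hence $t(j+1)\le\max\{1,t(j)-\alpha(j)/2\}$ on this interval. It follows that $t(l)=1$, so (25) holds at time $l$ in this case too.

**Step 2:** Choose the sets. Take increasing times $L_k$ with $\omega_kE^2(L_k)/\alpha(L_k)\to\infty$, and put $r_k=c^2E(L_k)$. A sufficiently large $L_1$ ensures the requirement on $\bar r$.

For $L=L_k$, the number $w$ of Lemma 7 satisfies $w/\alpha(L_k)\to\infty$. Since $(L_k+1)\alpha(L_k)\ge\alpha(0)$, also $wL_k\to\infty$. Lemma 7 with $T=2$ gives $t(L_k)\to2$, and Lemma 5 gives $u(l)\to0$. Hence $x_i(L_k)\to(0,0,2)$ for $i=1,2$. ■

Appending zero coordinates embeds the example in any higher dimension. Together with Theorem 2, this gives the exact condition.

*Corollary 1:* Let $\alpha$ and $E$ be regular, and let $n\ge3$. Property (18) holds for all networks and problems satisfying Assumptions 1 and 2, and for all initial states, if and only if
$$E(l)=O\big(\sqrt{\alpha(l)}\big).$$

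*Remark 3:* The sets (21) are linearly regular in the sense of [17], that is, $\operatorname{dist}(x,\mathcal X)\le C\max_i\operatorname{dist}(x,\mathcal X_i)$. Indeed, they lie in the two polyhedra $\{\pm z\ge m|s|,\ 1\le t\le2\}$, whose intersection is $\mathcal X$, and Hoffman's bound applies. Thus linear regularity cannot replace (P) in Theorem 2.

## IV. EXAMPLE WITH GENERAL STEP-SIZE

This section uses the step-size of [1] and a power-law threshold:
$$\alpha(l)=\frac1{\sqrt{l+1}},\qquad E(l)=\frac{e_0}{(l+1)^\theta},\qquad e_0,\theta>0. \tag{30}$$

*Example 1:* Fix $\beta$ satisfying (20). In (21) and (22), take $r_k=2^{-k}$ and
$$F(t)=c\,e_0\exp\Big(-\frac2{t-1}\Big),\qquad1<t\le2.$$
Extend $F$ by zero for $t\le1$ and by its tangent line for $t\ge2$. On $(1,2)$ we have $F''(t)=4F(t)(2-t)/(t-1)^4\ge0$. So $F$ is convex and differentiable, with $0\le F'\le ce_0$. The unique minimizer on $\mathcal X$ is $(0,0,1)$, which is also the initial state average. The problem and the initial states do not depend on $\theta$.

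*Theorem 5 (Sharp Exponents):* Run (3)–(4) on Example 1 with the sequences (30).

(a) If $0<\theta<1/4$, then $x_i(l)$ and $\hat x_i(l)$ converge to $(0,0,2)$, the unique maximizer of $f$ on $\mathcal X$.

(b) If $1/4\le\theta<1/2$, then $f(\hat x_i(L))-f^*=L^{1/2-2\theta+o(1)}$.

*Proof:* **Step 1:** Check the hypotheses of Lemma 7. Since $\alpha(l)F'\le cE(l)$, condition (25) holds. For large $L$, let $k$ be the smallest integer with $2^{-k}\le c^2E(L)$. Then $w$ has order $L^{-2\theta}/\ln^2L$, so $wL\to\infty$.

**Step 2:** Prove (a). Here $\alpha(L)=o(w)$, so (28) holds with $T=2$ for all large $L$. Thus $t(L)\to2$, while $u(L)\to0$. The ergodic averages have the same limit.

**Step 3:** Prove (b). Fix $b>2\theta-1/2$ and take $T=1+2/(b\ln L)$. Then $F'(T)=O(L^{-b}\ln^2L)$, so (28) holds for large $L$. Lemma 7 gives
$$t(L)-1\ge\frac{2-o(1)}{b\ln L}.$$
The function $1/\ln l$ is decreasing, and any fixed initial segment has vanishing weight in the ergodic average. Hence the same bound holds for the third coordinate $\hat t(L)$ of $\hat x_i(L)$. Consequently,
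$$f(\hat x_i(L))-f^*=2F(\hat t(L))\ge L^{-b-o(1)}.$$
Let $b$ decrease to $2\theta-1/2$. The matching upper bound is (19). ■

Table 1 collects Theorems 2, 3 and 5.

**TABLE 1.** Guarantees for $f(\hat x_i(L))-f^*$ under Assumptions 1 and 2 with the sequences (30).

| Threshold exponent | Arbitrary local sets | Under (P) |
|---|---|---|
| $\theta\ge1/2$ | $O(\ln L/\sqrt L)$ | $O(\ln L/\sqrt L)$ |
| $1/4<\theta<1/2$ | $O(L^{1/2-2\theta})$, with sharp exponent | $O(L^{-\theta})$ |
| $\theta=1/4$ | Tends to zero, with no polynomial rate in general | $O(L^{-1/4})$ |
| $0<\theta<1/4$ | May tend to $\max_{\mathcal X}f-f^*$ | $O(L^{-\theta})$ |

## V. CONCLUSION

For regular sequences and compact convex local sets in dimension at least three, the event-triggered subgradient projection method solves every problem exactly when $E(l)=O(\sqrt{\alpha(l)})$. In the plane, or under (P), any threshold decreasing to zero suffices. With the step-size $1/\sqrt{l+1}$, the critical threshold exponents are $1/4$ for convergence and $1/2$ for the objective bound of [1].

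Our positive results concern the distance to the optimal set, and they do not assert convergence to a single point when the minimizer is not unique. The counterexamples use symmetric initial states. Whether the failure persists on an open set of initial states remains open.
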